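\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\A}{\mathbf{A}}\newcommand{\B}{\mathbf{B}}\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}\newcommand{\X}{\mathbf{X}}\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\x}{\mathbf{x}}\newcommand{\e}{\mathbf{e}}
\newcommand{\E}{\mathsf{E}}\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Int}{\mathrm{Int}}\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Dis}{\mathrm{Dis}}\newcommand{\Pen}{\mathrm{Pen}}

\begin{document}
\title{Nearly Tight Approximation Ratios for the Sparse Generalized Eigenvalue
Problem with Relaxed Sparsity, Assuming $\mathrm{FPT}\neq\mathrm{W[1]}$}
\author{Claude}
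\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how closely an efficient algorithm can approach the best $k$-sparse
Rayleigh quotient of a matrix pair $(\A,\B)$ if it may use $K\ge k$ nonzero
entries. The matrix $\B$ has unit diagonal and smallest eigenvalue at least
$1/\kappa$; its largest eigenvalue is unrestricted. For $\A=\I$, any coordinate
vector has approximation ratio $\kappa$. Assuming
$\mathrm{FPT}\neq\mathrm{W[1]}$, we prove that this trivial ratio cannot be
improved by any computable factor increasing to infinity, as long as
$\kappa\le k/(\ln^3K\,\ln\ln K)$. Conversely, for $K\ge(50\kappa k)^2$, rounding
a semidefinite relaxation gives ratio $O(1+k/\ln^2K)$ for $\A=\I$ and
$O(1+\sqrt{\kappa k}/\ln K)$ for every positive semidefinite $\A$. Under the
same assumption, the best possible ratio for $\kappa=k$ is therefore $k$ up to
powers of $\ln K$, throughout the range $2500k^4\le K\le\exp(k^{1/3-\delta})$.
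For $\B=\I$, in contrast, polynomially many nonzeros are known to give ratio
$k^{\delta}$. Hardness results follow for sparse canonical correlation analysis
and for the $\ell_0$-penalized formulation.
\end{abstract}

\begin{IEEEkeywords}
Sparse generalized eigenvalue problem, sparse CCA, hardness of approximation,
semidefinite relaxation.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{F}{or} a symmetric matrix $\A$ and a positive definite matrix
$\B$, the leading generalized eigenvector maximizes the Rayleigh quotient
\begin{equation}
R(\x)=\frac{\x^T\A\x}{\x^T\B\x}.
\end{equation}
The sparse generalized eigenvalue problem (GEP) asks for a maximizer with few
nonzero entries. Sparse principal component analysis (PCA) is the case $\B=\I$,
and subset selection in regression is the case where $\A$ has rank one. The case
$\A=\I$ is the smallest sparse eigenvalue of $\B$. Sparse canonical correlation
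analysis (CCA) and sparse discriminant analysis also have this form.

Much of the algorithmic work concerns how to handle $\B$. Witten, Tibshirani,
and Hastie \cite{wth} replaced it by the identity, and Luss and Teboulle
\cite{lt} by its diagonal. Sriperumbudur, Torres, and Lanckriet \cite{stl} kept
the full matrix and solved a sequence of convex programs. Song, Babu, and
Palomar \cite{sbp}, whose paper is our starting point, reduced an
$\ell_0$-penalized formulation to a sequence of ordinary GEPs. Their method is
fast, and its limit points are stationary for a smoothed problem. This leaves
open whether an efficient method can use a general $\B$ to get provably close
to the optimal value. Global guarantees are known in statistical models with a
sparse leading eigenvector and an eigengap \cite{gmz,twlz,kstz}, but they do not
cover arbitrary input matrices.

Already for sparse PCA, approximation at the exact sparsity $k$ is NP-hard
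within some constant factor \cite{cpr}. It is thus natural to allow the output
$K>k$ nonzero entries, and in two special cases this helps a great deal. In
subset selection, greedy methods are nearly optimal with a number of variables
proportional to $k$ times a condition number \cite{nat,ssz}; Lin, Mirrokni, and
Woodruff \cite{lmw} gave a conditional lower bound with the same exponent. For
sparse PCA, Iakovidis and Pensia \cite[Remark 1.7]{ip} recently obtained ratio
$k^{1/(2L)}$ with $k^{O(L)}$ nonzeros for every $L$, and so a constant ratio
with $k^{O(\log k)}$ nonzeros.

The closest lower bounds that we know for a general $\B$ concern the
certification of restricted isometries. Natarajan and Wu \cite{nw} and Weed
\cite{weed} treated constant gaps. Wang, Berthet, and Plan \cite{wbp} and Ding
et al.\ \cite{dkwb} gave average-case evidence of hardness up to $K\approx k^2$.
Hardness with large sparsity gaps is known for regression and for sparse null
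vectors \cite{fkt,bglr}, but those results do not bound the conditioning in
terms of $k$.

In this paper we show that, for a general $\B$, even a superpolynomial
relaxation of the sparsity helps very little. Normalize $\B$ to have unit
diagonal, and suppose that its smallest eigenvalue is at least $1/k$. Assume
$\mathrm{FPT}\neq\mathrm{W[1]}$, and let $2500k^4\le K\le\exp(k^{1/3-\delta})$.
Then the best approximation ratio for $\A=\I$ lies between
$k/(\ln K)^{3+\delta}$ and $O(k/\ln^2K)$. For all positive semidefinite $\A$ the
upper bound becomes $O(k/\ln K)$. We also locate, within a factor of about
$\ln K$, the conditioning at which an algorithm for $\A=\I$ can first do much
better than ignoring $\B$.

The lower bound is the main result. It is easy to encode a combinatorial problem
in a quadratic form, but a vector with many entries of both signs can make such
a form small through cancellation. We construct a second quadratic form that
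detects cancellation in every $K$-sparse vector, at a cost that is only
polylogarithmic in $K$.

Section \ref{sec:form} formulates the problem and states the results. Section
\ref{sec:alg} gives the algorithm. Section \ref{sec:pen} constructs the form
that controls cancellation, and Section \ref{sec:hard} uses it to prove
hardness. Section \ref{sec:conc} concludes.

\emph{Notation}: Matrices and vectors are set in boldface, $\e_i$ is a
coordinate vector, and $[t]=\{1,\dots,t\}$. A vector is $k$-sparse if
$\|\x\|_0\le k$. We write $\langle\A,\X\rangle=\mathrm{tr}(\A\X)$ and
$\|\X\|_1=\sum_{i,j}|X_{ij}|$. An unmarked norm is Euclidean, and $u^2$ is the
entrywise square of a function $u$. The letters $C_0,C_1,\dots$ and the
$O(\cdot)$ notation denote absolute constants. Inputs are rational and
algorithms are deterministic.

\section{Problem Formulation}\label{sec:form}

Let $\A\succeq\mathbf 0$ and $\B\succ\mathbf 0$ be $n\times n$ matrices with
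$\A\ne\mathbf 0$. Rescaling the coordinates does not change sparsity, so we take
$B_{ii}=1$ for all $i$. The pair has \emph{conditioning $\kappa$} if
$\B\succeq\I/\kappa$. Define
\[
\OPT_k=\max_{1\le\|\x\|_0\le k}R(\x),\qquad
\lambda_k(\B)=\min_{1\le\|\x\|_0\le k}\frac{\x^T\B\x}{\|\x\|^2}.
\]
An algorithm has \emph{ratio $\alpha$ with budget $K$} if it always returns a
nonzero $K$-sparse vector with $R(\x)\ge\OPT_k/\alpha$.

For $\A=\I$ we have $\OPT_k=1/\lambda_k(\B)\le\kappa$ and $R(\e_1)=1$. Hence
ratio $\kappa$ is attained without reading $\B$.

\begin{thm}\label{thm:upper}
Given a pair with conditioning $\kappa$ and integers $k\ge2$ and
$K\ge(50\kappa k)^2$, a polynomial-time algorithm attains ratio
$O(1+\sqrt{\kappa k}/\ln K)$ with budget $K$. If $\A=\I$, it attains ratio
$O(1+k/\ln^2K)$.
\end{thm}

Our lower bound assumes $\mathrm{FPT}\neq\mathrm{W[1]}$. Equivalently
\cite{df}, there is no computable $f$ such that the presence of a $t$-clique in
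a graph with vertex set $V$ can be decided in time $f(t)|V|^{O(1)}$. We call an
algorithm \emph{FPT in $k$} if its running time is a computable function of $k$
times a fixed polynomial in the input length. Every polynomial-time algorithm
is of this kind.

\begin{thm}\label{thm:lower}
Let $K(k)$, $\kappa(k)$ and $g(k)$ be computable positive integer functions,
with $g$ nondecreasing and unbounded. Suppose that, for all large $k$,
\begin{equation}\label{eq:range}
K\ge k\qquad\text{and}\qquad g\le\kappa\le\frac{k}{\ln^3K\,\ln\ln K}.
\end{equation}
Unless $\mathrm{FPT}=\mathrm{W[1]}$, no algorithm that is FPT in $k$ has ratio
$\kappa/g$ with budget $K$ on all pairs $(\I,\B)$ with conditioning $\kappa$.
\end{thm}

For $\A=\I$ and $K\ge(50\kappa k)^2$, the trivial ratio $\kappa$ can thus be
beaten once $\kappa\gg1+k/\ln^2K$, and essentially cannot be beaten in the range
\eqref{eq:range}. The two theorems combine as follows.

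\begin{cor}\label{cor:main}
Fix $0<\delta<1/3$ and a computable budget with
$2500k^4\le K\le\exp(k^{1/3-\delta})$ for large $k$. On pairs with conditioning
$k$, ratio $O(k/\ln K)$ is attainable in polynomial time, and ratio
$O(k/\ln^2K)$ is attainable if $\A=\I$. Unless $\mathrm{FPT}=\mathrm{W[1]}$,
ratio $k/(\ln K)^{3+\delta}$ is not attainable, even for $\A=\I$.
\end{cor}
\begin{IEEEproof}
Apply Theorem \ref{thm:upper} with $\kappa=k$. Apply Theorem \ref{thm:lower}
with $\kappa$ within a factor of two of its upper limit in \eqref{eq:range} and
$g$ of order $\ln\ln k$.
\end{IEEEproof}

\section{Sparse GEP via Semidefinite Rounding}\label{sec:alg}

We use the relaxation of d'Aspremont \cite{dasp}:
\begin{equation}\label{eq:sdp}
\begin{array}{ll}
\mathsf{maximize}&\langle\A,\X\rangle\\
\mathsf{subject\;to}&\langle\B,\X\rangle\le1,\quad
\|\X\|_1\le k\,\mathrm{tr}\,\X,\quad\X\succeq\mathbf 0.
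\end{array}
\end{equation}
Its value is at least $\OPT_k$, because $\|\x\|_1^2\le k\|\x\|^2$ for $k$-sparse
$\x$. We round it with Chebyshev polynomials $T_j$, in the manner of the
finite-range decompositions of Bauerschmidt \cite{bau}. Put
\[
p_j(y)=\tfrac12\big(T_j(1-2y)-T_{j+1}(1-2y)\big).
\]

\begin{lem}\label{lem:cheb}
For $m\ge1$, let $S(y)=\frac1m\sum_{j=0}^{m-1}p_j(y)^2$. If $0\le y\le1/2$ and
$0\le\beta\le1$, then $\frac\beta4(y-\beta/m^2)\le S(y)\le y$.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:cheb}.
\end{IEEEproof}

Next we recall Maurey's sampling argument \cite{pis}. Given $\x\ne\mathbf 0$,
let $\hat\x$ be the mean of $K$ independent vectors, each equal to
$\|\x\|_1\mathrm{sgn}(x_i)\e_i$ with probability $|x_i|/\|\x\|_1$. Then $\hat\x$
is $K$-sparse, and for symmetric $\bH$,
\begin{equation}\label{eq:maurey}
\E\,\hat\x^T\bH\hat\x=\Big(1-\frac1K\Big)\x^T\bH\x
+\frac{\|\x\|_1}{K}\sum_i|x_i|H_{ii}.
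\end{equation}
Fixing the samples one at a time by conditional expectations finds an outcome
with at least this value, in time polynomial in $K$ and the input length.

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
If $K\ge n$, solve the ordinary GEP within a factor of two. Otherwise let
$m=\lfloor\log_{25}(K/(2\kappa k))\rfloor$. Since $K/(2\kappa k)\ge25\sqrt K$,
we have $m\ge(\ln K)/7$.

The feasible set of \eqref{eq:sdp} has the interior point $\I/(2n)$ and
satisfies $\mathrm{tr}\,\X\le\kappa$. In polynomial time we can therefore find a
feasible $\X$ with $\zeta=\langle\A,\X\rangle\ge\OPT_k/2$. Discard the zero rows
and columns of $\X$, and set
\[
d_i=2\sum_j|X_{ij}|,\qquad\D=\mathrm{Diag}(d_i),\qquad
\Y=\D^{-1/2}\X\D^{-1/2},\qquad\bP=\X\D^{-1}.
\]
Diagonal dominance gives $\mathbf 0\preceq\Y\preceq\I/2$. Also
$\sum_id_i\le2k\,\mathrm{tr}\,\X\le2\kappa k$. For each $i$ and $0\le j<m$,
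define
\[
\x_{ij}=\D^{1/2}p_j(\Y)\e_i=\sqrt{d_i}\,p_j(\bP)\e_i.
\]
The $\ell_1$ operator norm of $\I-2\bP$ is at most $2$. By the Chebyshev
recurrence, that of $T_j(\I-2\bP)$ is at most $5^j$. Hence
$\|\x_{ij}\|_1^2\le25^md_i$.

Let $\tilde\X=\frac1m\sum_{i,j}\x_{ij}\x_{ij}^T=\D^{1/2}S(\Y)\D^{1/2}$ and
$\beta=\min\{1,m^2\zeta/(2\langle\A,\D\rangle)\}$. Lemma \ref{lem:cheb} gives
\[
\langle\B,\tilde\X\rangle\le1,\qquad
\langle\A,\tilde\X\rangle\ge
\frac\beta4\Big(\zeta-\frac{\beta\langle\A,\D\rangle}{m^2}\Big)
\ge\frac{\beta\zeta}{8}.
\]
Put $\mu=\beta\zeta/33$ and $\bH=\A-\mu\B$, so that $H_{ii}\ge-\mu$. Sparsify
each nonzero $\x_{ij}$ using \eqref{eq:maurey}; the scalar $\sqrt{d_i}$ can be
omitted in the computation. Then
\[
\frac1m\sum_{i,j}\hat\x_{ij}^T\bH\hat\x_{ij}\ge
\frac{\beta\zeta}{16}-\mu-\mu\,\frac{2\kappa k\,25^m}{K}
\ge\frac{\beta\zeta}{16}-2\mu>0.
\]
Thus some $\hat\x_{ij}$ has Rayleigh quotient above $\mu$. The algorithm returns
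the best of these vectors and the coordinate vectors.

If $\A=\I$, then $\langle\A,\D\rangle\le2k\zeta$, so
$\beta\ge\min\{1,m^2/(4k)\}$ and the ratio is $O(1+k/m^2)$. In general, let
$a=\max_iA_{ii}$, so that $\langle\A,\D\rangle\le2a\kappa k$. If $\beta=1$, the
ratio is at most $66$. Otherwise the output has value at least
$\sqrt{a\mu}\ge m\zeta/\sqrt{132\kappa k}$.
\end{IEEEproof}

\section{A Quadratic Penalty that Controls Cancellation}\label{sec:pen}

\subsection{Interference}

Let $u$ be a real function on a finite set, and let $\pi$ be a map on that set.
Define
\[
(\pi u)(z)=\sum_{\sigma:\,\pi(\sigma)=z}u(\sigma),\qquad
\Int(u,\pi)=\big\|(\pi u)^2-\pi(u^2)\big\|_1 .
\]
The \emph{interference} $\Int(u,\pi)$ depends on $\pi$ only through the
partition that it induces on the support of $u$. It vanishes when $\pi$ is
injective there. For $\nu\ge0$, let $\Loss(\nu,\pi)$ be the least $\nu$-mass of
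a set whose removal makes $\pi$ injective on the rest of the support.

\begin{example}
Suppose that $\sigma,\sigma_1,\dots,\sigma_L$ have the same image under $\pi$.
Put $u(\sigma)=1$ and $u(\sigma_l)=-1/L$. The small entries have squared norm
only $1/L$, yet $\pi u=0$ and $\Int(u,\pi)>1$. With $NL$ small entries one can
hide $\sigma$ from $N$ suitable maps at once.
\end{example}

Fix integers $t\ge2$, $r\ge3$ and $2\le N\le e^r$. An \emph{array} is a map from
$[t]^N$ to a fixed finite alphabet. For $i\in[N]$ and $c\in[t]$, the
\emph{slice map} $\pi_{i,c}$ restricts an array to the points $\xi$ with
$\xi_i=c$, producing an array on $[t]^{N-1}$. A set of arrays is
\emph{separated} if any two distinct members differ on at least a fraction
$e^{-3r}$ of the points. Below, $\E_{i,c}$ is the uniform average.

\begin{prop}\label{prop:pen}
There is a positive semidefinite quadratic form $Q$ on real functions of arrays,
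given by \eqref{eq:Q} below, whose matrix has unit diagonal and for which the
following hold.
\begin{enumerate}
\item Suppose that $u$ has at most $e^r$ nonzero values, and that its support
and every slice image of its support are separated. Then for
$0<\epsilon\le1$,
\[
\E_{i,c}\,\Int(u,\pi_{i,c})\le\epsilon\|u\|^2
+\frac{C_0r^3\ln r}{\epsilon N}\big(Q(u)+\|u\|^2\big).
\]
\item If $\nu\ge0$ has a separated support of size at most $2e^r$, then
$\E_{i,c}\,\Loss(\nu,\pi_{i,c})\le C_0r^2\|\nu\|_1/N$.
\end{enumerate}
\end{prop}

The form $Q$ measures $u$ after many slice maps have been applied at once. We
recover the effect of a single slice map by extrapolating to an erasure rate of
zero. Related extrapolations, and short identifying sets of positions, appear in
population recovery \cite{wy,ms}.

\subsection{Construction of the Penalty}

Draw $\omega\in([t]\cup\{*\})^N$ with independent coordinates. Each equals $*$
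with probability $2/3$ and is otherwise uniform in $[t]$. Let
$J=\{i:\omega_i\ne*\}$. The \emph{tag} of a point $\xi\in[t]^N$ is
\[
S_\xi=\{i\in J:\xi_i\ne\omega_i\}.
\]
With $s=10r$, the \emph{window} is $W=\{\xi:|S_\xi|\le s\}$. For $T\subseteq J$,
let $\phi_T$ denote restriction to $\{\xi\in W:S_\xi\cap T=\emptyset\}$, and
write $\phi_i=\phi_{\{i\}}$. These maps act both on arrays and on strings
indexed by $W$. Note that $\phi_i(\sigma)$ is the restriction of the slice
$\pi_{i,\omega_i}(\sigma)$ to its own window in the other $N-1$ coordinates.

Let $m=5r$ and $L=\lceil\log_2(2(m+1)^2)\rceil$. Draw $l$ uniformly from
$\{0,\dots,L-1\}$, and then $y$ uniformly from $[0,2^{-l}]$. Put each element of
$J$ into $T$ independently with probability $y/(8s)$. Define
\begin{equation}\label{eq:Q}
Q_\omega(u)=\E_{y,T}\|\phi_Tu\|^2,\qquad Q(u)=\E_\omega Q_\omega(u).
\end{equation}
The $(\sigma,\sigma')$ entry of $Q$ is the probability that
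$\phi_T(\sigma)=\phi_T(\sigma')$. It is a rational number, computable by finite
summation, whose bit length is bounded in terms of $t,N,r$. In particular the
diagonal entries equal one.

\subsection{Three Lemmas}

The first lemma says that the window almost always distinguishes separated
arrays. Its proof uses Talagrand's induction method \cite{tal}.

\begin{lem}\label{lem:window}
If $U\subseteq[t]^N$ has density $a>0$, then
$\Pr[W\cap U=\emptyset]\le e^{-s}/a$.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:window}.
\end{IEEEproof}

The map $\phi_T$ can merge a very large number of strings. The second lemma,
based on heavy--light decomposition \cite{st}, selects distinct representatives
by a rule that depends on $T$ in a simple way.

\begin{lem}\label{lem:trie}
Fix $\omega$, and let $\mathcal S$ be a set of at most $2e^r$ strings indexed by
$W$. There are a set $\mathcal T\supseteq\mathcal S$ of at most $4e^{2r}$
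strings, and sets $D_\tau\subseteq J$ of size at most $4rs$ for
$\tau\in\mathcal T$, such that:
\begin{enumerate}
\item[(a)] for each $T\subseteq J$, the map $\phi_T$ is injective on
$\{\tau\in\mathcal T:D_\tau\cap T=\emptyset\}$;
\item[(b)] for each $\sigma\in\mathcal S$ and $i\in J$, some
$\tau\in\mathcal T$ has $\phi_i(\tau)=\phi_i(\sigma)$ and $i\notin D_\tau$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Form a list of the partial strings $\sigma$ and $\phi_i(\sigma)$, for
$\sigma\in\mathcal S$ and $i\in J$. It has at most $4e^{2r}$ items. Build a tree
by reading the positions of $W$ in a fixed order, starting with all items at the
root. At each node, split the items by their symbol at the current position.
Call one most frequent symbol \emph{heavy} and the others \emph{light}. Items
undefined at this position follow the heavy edge. If all items are undefined,
choose the heavy symbol arbitrarily.

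Let $\mathcal T$ consist of the strings spelled by the leaves that items reach.
Each item agrees with its leaf, so $\mathcal S\subseteq\mathcal T$. Let $D_\tau$
be the union of the tags of the positions at which the path to $\tau$ takes a
light edge. A light edge carries at most half of the items at its node. Each
path therefore has at most $\log_2(4e^{2r})\le4r$ light edges, and
$|D_\tau|\le4rs$.

At the position where two paths part, at least one takes a light edge. If $T$
avoids the corresponding set $D_\tau$, then $\phi_T$ retains that position. This
proves (a). The item $\phi_i(\sigma)$ takes light edges only at positions where
it is defined, and their tags do not contain $i$. Its leaf satisfies (b).
\end{IEEEproof}

\begin{lem}\label{lem:hit}
Let $\mathcal F$ be a family of subsets of a finite set, each of size at most
$s$. Let $F(p)$ be the probability that a random subset, containing each element
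independently with probability $p$, meets every member of $\mathcal F$. Then the
polynomial $F$ satisfies $|F(p)|\le1$ for all complex $p$ with $|p|\le1/(2s)$.
\end{lem}
\begin{IEEEproof}
Use induction on the size of the ground set. The claim is clear if $\mathcal F$
is empty or contains the empty set. Otherwise take a member
$\{i_1,\dots,i_l\}$, and condition on its first element that belongs to the
random subset. This gives $F=\sum_{j=1}^lp(1-p)^{j-1}F_j$, where each $F_j$ is a
polynomial of the same kind on a smaller ground set. Hence
$|F|\le s|p|(1+|p|)^s\le\sqrt e/2<1$.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:pen}}

For every function $\psi$ on $[N]\times[t]$,
\begin{equation}\label{eq:avg}
\E_{i,c}\,\psi(i,c)=\E_\omega\,\frac3N\sum_{i\in J}\psi(i,\omega_i).
\end{equation}

We start with part 2). The support of $\nu$ contains at most $2e^{2r}$ pairs. By
Lemma \ref{lem:window}, $\phi_\emptyset$ is injective on it except with
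probability $2e^{2r}e^{3r}e^{-10r}=2e^{-5r}$. When it is injective, apply Lemma
\ref{lem:trie} to the image. By (a), removing the arrays with $i\in D_\sigma$
makes $\phi_i$ injective, and hence also $\pi_{i,\omega_i}$. Each array is
removed for at most $40r^2$ values of $i$. By \eqref{eq:avg}, the average loss
is at most $(120r^2/N+6e^{-5r})\|\nu\|_1$. This proves part 2), since
$N\le e^r$.

For part 1), normalize $\|u\|=1$, so that $\|u\|_1\le e^{r/2}$. Call $\omega$
\emph{clean} if $\phi_\emptyset$ is injective on the support of $u$ and, for
every $i\in J$, the maps $\phi_i$ and $\pi_{i,\omega_i}$ induce the same
partition of that support. Apply Lemma \ref{lem:window} to the arrays and,
conditionally on $\omega_i$, to their slices. This gives
\begin{equation}\label{eq:clean}
\Pr[\omega\text{ is not clean}]\le(N+1)\,2e^{-5r}\le4e^{-4r}.
\end{equation}
Fix a clean $\omega$. Regard $u$ as a function on strings indexed by $W$, and
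apply Lemma \ref{lem:trie} to its support.

\emph{Step 1: A bound at positive erasure rates.} For $\tau\in\mathcal T$ and
$T\subseteq J$, put
\[
h_\tau(T)=\mathbf 1[T\cap D_\tau=\emptyset]\,(\phi_Tu)(\phi_T(\tau)).
\]
Property (a) gives $\sum_\tau h_\tau(T)^2\le\|\phi_Tu\|^2$. Let $T$ have rate
$p=y/(8s)$, and let $\Phi(y)=\E_T\|\phi_Tu\|^2$. For $i\in J\setminus D_\tau$,
define the polynomial
\[
d_{\tau,i}(y)=\E_T\big[h_\tau(T\cup\{i\})-h_\tau(T\setminus\{i\})\big].
\]
All sums over $(\tau,i)$ below range over these pairs, of which there are at
most $e^{4r}$. The functions $(\mathbf 1[i\in T]-p)/\sqrt{p(1-p)}$ are
orthonormal, and the coefficient of $h_\tau$ along the $i$th is
$\sqrt{p(1-p)}\,d_{\tau,i}(y)$. Bessel's inequality yields
\begin{equation}\label{eq:bessel}
\sum_{\tau,i}d_{\tau,i}(y)^2\le\frac{16s}{y}\,\Phi(y),\qquad0<y\le1.
\end{equation}

\emph{Step 2: Extrapolation to rate zero.} We have
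$\phi_T(\sigma)=\phi_T(\tau)$ exactly when $T$ meets the tag of every position
at which $\sigma$ and $\tau$ differ. Forcing elements into or out of $T$ leaves
an event of the kind in Lemma \ref{lem:hit}. Consequently
\[
d_{\tau,i}(y)=(1-p)^{|D_\tau|}\sum_\sigma u(\sigma)
\big(F_\sigma^+(p)-F_\sigma^-(p)\big),
\]
where Lemma \ref{lem:hit} applies to each $F_\sigma^\pm$. For complex $|y|\le4$,
it follows that
\[
|d_{\tau,i}(y)|\le\big(1+1/(2s)\big)^{4rs}\cdot2e^{r/2}\le e^{3r}.
\]
Let $q_{\tau,i}$ be the Taylor polynomial of $d_{\tau,i}$ at zero of degree
$m=5r$. By Cauchy's estimates, the two differ by at most $e^{3r}4^{-m}$ on
$[0,1]$. The sum of the squared errors is at most $e^{10r}16^{-5r}\le e^{-3r}$.
Thus $G=\sum_{\tau,i}q_{\tau,i}^2$ satisfies
\[
G(y)\le32s\,\Phi(y)/y+2e^{-3r},\qquad0<y\le1.
\]
Expansion in Legendre polynomials gives
$\max_{[0,1]}q^2\le(m+1)^2\int_0^1q^2$ whenever $\deg q\le m$. Hence
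$\max_{[0,1]}G\le(m+1)^2\int_0^1G$. In particular, the interval $[0,2^{-L}]$
carries at most half of $\int_0^1G$. On $(2^{-L},1]$, the density of $y$ in
\eqref{eq:Q} is at least $1/(2Ly)$. Therefore
\begin{equation}\label{eq:G0}
G(0)\le2(m+1)^2\int_{2^{-L}}^1G(y)\,dy
\le128(m+1)^2sL\,Q_\omega(u)+1.
\end{equation}

\emph{Step 3: From $G(0)$ to interference.} For $i\in J$, let $u_i$ be the
restriction of $u$ to the strings with $i\notin D_\sigma$. By (a) and (b), the
strings $\phi_i(\tau)$ with $i\notin D_\tau$ are distinct and cover the support
of $\phi_iu$. Since $d_{\tau,i}(0)=(\phi_iu)(\phi_i(\tau))-u(\tau)$, we obtain
\[
G(0)=\sum_{i\in J}b_i^2,\qquad\text{where }b_i=\|\phi_iu-\phi_iu_i\|.
\]
Moreover, $\sum_{i\in J}\|u-u_i\|^2\le40r^2$. As $\phi_i$ is injective on the
support of $u_i$, we have $(\phi_iu_i)^2=\phi_i(u_i^2)$ and
$\|\phi_iu_i\|\le1$. The Cauchy--Schwarz inequality gives
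\[
\Int(u,\phi_i)\le b_i(b_i+2)+\|u-u_i\|^2
\le\epsilon+2b_i^2/\epsilon+\|u-u_i\|^2.
\]
Sum over $i\in J$, and use \eqref{eq:avg} and \eqref{eq:G0}, noting that
$(m+1)^2sL=O(r^3\ln r)$. Finally, the interference never exceeds
$\|u\|_1^2+1\le2e^r$. By \eqref{eq:clean}, the choices of $\omega$ that are not
clean contribute at most $24e^{-3r}=O(1/N)$. This proves part 1).
\hfill\IEEEQED

\section{Hardness Analysis}\label{sec:hard}

We take the constant $C_0$ in Proposition \ref{prop:pen} to be a positive
integer. All of our hardness results follow from one reduction.

\begin{prop}\label{prop:red}
Let $t\ge3$, $M\ge4$, $k=\binom t2Mt$ and $r\ge\max\{3,\ln k\}$ be integers.
Set
\[
\epsilon=\frac1{18t^2},\qquad
\eta=\frac{2C_0r^3\lceil\ln r\rceil}{M}=O\Big(\frac{t^3r^3\ln r}{k}\Big),
\]
and suppose that $\eta\le\epsilon^2$. From a graph with vertex set $V$ and at
least one edge, one can construct a rational matrix $\B_0\succeq\mathbf 0$ with
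unit diagonal such that:
\begin{enumerate}
\item if the graph has a $t$-clique, then $\lambda_k(\B_0)\le\eta$;
\item otherwise, $\lambda_K(\B_0)\ge1/(1000t^4)$ for every $K\le e^r$.
\end{enumerate}
The construction takes time $f(t,M,r)|V|^{O(1)}$ for a computable $f$.
\end{prop}

\subsection{Construction of the Matrix}

We first encode the vertices as arrays. Let $\Xi=[t]^M$ and $D=t^M$. Choose a
prime $q$ with $\max\{D,|V|^{2/D}\}<q\le4D|V|^{2/D}$, and assign distinct
nonzero elements $\alpha_\xi\in\mathbb F_q$ to the points of $\Xi$. A
\emph{flat} is a subset of $\Xi$ obtained by fixing zero, one or two
coordinates. Let $\mathcal C$ be the space of $z\in\mathbb F_q^\Xi$ such that,
for every flat $U$,
\[
\sum_{\xi\in U}z(\xi)\,\alpha_\xi^j=0,\qquad
0\le j<\lfloor|U|/(2M^2)\rfloor.
\]
There are at most $D(1+M+\binom M2)/(2M^2)\le D/2$ equations. Hence
$|\mathcal C|\ge|V|$, and we identify $V$ with a subset of $\mathcal C$.
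Nonsingularity of Vandermonde matrices gives the following property.

\smallskip
(P) \emph{On any flat, two vertices either agree everywhere or differ on more
than a fraction $1/(2M^2)\ge e^{-3r}$ of the points.}
\smallskip

A tuple $(z_1,\dots,z_t)\in V^t$ is a table on $[t]\times\Xi$ with rows $z_l$.
Let $E$ be the set of two-element subsets of $[t]$. A \emph{block} is a triple
$a=(e,i,c)\in E\times[M]\times[t]$, so there are $k$ blocks. We call $i$ the
\emph{direction} of $a$. The \emph{domain} of $a$ is
\[
\Omega_a=\{(l,\xi):l\in e\ \text{ or }\ \xi_i=c\}.
\]
A \emph{label} of $a$ is the restriction to $\Omega_a$ of a tuple in $V^t$ whose
two rows indexed by $e$ are adjacent in the graph. A label is determined by two
vertices and $t$ slices of $D/t$ symbols each. A block therefore has at most
\[
|V|^2q^D\le(4D)^D|V|^4
\]
labels, and they can be listed within the claimed time. The coordinates of
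$\B_0$ are the pairs consisting of a block and one of its labels. We write $x_a$
for the part of $\x$ in block $a$.

Two blocks are \emph{neighbors} if their directions differ. This is a regular
symmetric relation, and $\E_b$ denotes the average over the neighbors $b$ of
$a$. Let $\pi_{ab}$ be restriction to $\Omega_a\cap\Omega_b$. We measure
disagreement by
\[
\Dis(\x)=\sum_a\E_b\|\pi_{ab}x_a-\pi_{ab}x_b\|^2.
\]
This is a quadratic version of an agreement test; compare \cite{rs,dm}.

Regard a label of $a=(e,i,c)$ as an array on $[t]^{[M]\setminus\{i\}}$, by
collecting into one symbol all entries that share the coordinates of $\xi$ other
than $i$. For $e'\in E$, group the labels of $a$ into \emph{$e'$-fibers}
according to their rows indexed by $e'$. With $Q$ as in Proposition
\ref{prop:pen} for $N=M-1$, let
\[
\Pen(\x)=\sum_a\frac1{|E|}\sum_{e'\in E}\ \sum_{e'\text{-fibers }F}
Q(x_a\mathbf 1_F).
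\]
On a coordinate vector, $\Dis=2$ and $\Pen=1$. The formula
\begin{equation}\label{eq:B0}
\x^T\B_0\x=\frac{\Dis(\x)+\eta\,\Pen(\x)}{2+\eta}
\end{equation}
thus defines a positive semidefinite matrix with unit diagonal.

\subsection{Proof of Proposition \ref{prop:red}}

Suppose that $(z_1,\dots,z_t)$ is a clique. Let $\x$ be the indicator vector of
its $k$ restrictions to the domains. Then $\Dis(\x)=0$ and
$\Pen(\x)=\|\x\|^2=k$, which proves part 1).

For part 2), note that $\epsilon^2/3>1/(1000t^4)$. It suffices to produce a
clique from any unit vector $\x$ with $\|\x\|_0\le e^r$ and
\begin{equation}\label{eq:small}
\Dis(\x)+\eta\,\Pen(\x)\le\epsilon^2.
\end{equation}

\emph{Step 1: The squared entries are nearly consistent.} Each row of a label,
or of a slice of a label, is the restriction of a vertex to a flat. Collecting
entries into larger symbols cannot decrease the fraction of points at which two
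arrays differ. By (P), the labels of a block are therefore separated, and so are
their slice images.

Let $b=(e',i',c')$ be a neighbor of $a$. Two labels of $a$ have the same image
under $\pi_{ab}$ exactly when they lie in the same $e'$-fiber and have the same
image under $\pi_{i',c'}$. Hence
$\Int(x_a,\pi_{ab})=\sum_F\Int(x_a\mathbf 1_F,\pi_{i',c'})$. Proposition
\ref{prop:pen} and \eqref{eq:small} give
\[
\sum_a\E_b\,\Int(x_a,\pi_{ab})\le
\epsilon+\frac\eta\epsilon\big(\Pen(\x)+1\big)\le3\epsilon.
\]
In particular, $\sum_a\E_b\|\pi_{ab}x_a\|^2\le2$. Put $\nu_a=x_a^2$. The
triangle and Cauchy--Schwarz inequalities now show that
\begin{equation}\label{eq:cons}
\sum_a\E_b\|\pi_{ab}\nu_a-\pi_{ab}\nu_b\|_1
\le6\epsilon+2\sqrt{2\,\Dis(\x)}\le9\epsilon.
\end{equation}

\emph{Step 2: Drawing labels.} Choose three distinct directions $i_0,i_1,i_2$,
two pairs $e_0,e_2\in E$, and two values $c_0,c_1\in[t]$, all uniformly at
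random. Consider the blocks
\[
a=(e_0,i_0,c_0),\qquad b_e=(e,i_1,c_1)\quad(e\in E),\qquad
b'_c=(e_2,i_2,c)\quad(c\in[t]).
\]
Give each label $\sigma$ of $a$ the weight $\nu_a(\sigma)$. Given $\sigma$, try
to draw a label in each block $b$ among the $b_e$ and $b'_c$, as follows. Let
$z=\pi_{ab}(\sigma)$. With probability
\[
\min\Big\{1,\frac{(\pi_{ab}\nu_b)(z)}{(\pi_{ab}\nu_a)(z)}\Big\},
\]
draw a label of $b$ with restriction $z$, in proportion to $\nu_b$. Otherwise
declare failure.

By the \emph{mass} of an event we mean its probability given $\sigma$, summed
over $\sigma$ with the weights $\nu_a(\sigma)$. For fixed blocks, failure at $b$
has mass at most $\|\pi_{ab}\nu_a-\pi_{ab}\nu_b\|_1$. Drawing a given label
$\sigma'$ at $b$ has mass at most $\nu_b(\sigma')$.

Averaged over the choice of blocks, the total mass is $\E\|\nu_a\|_1=1/k$. A
uniformly chosen $b_e$ is a uniform neighbor of $a$, and so is a uniformly
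chosen $b'_c$. By \eqref{eq:cons}, the event that some draw fails has average
mass at most
\begin{equation}\label{eq:fail}
(|E|+t)\,9\epsilon/k\le1/(2k).
\end{equation}

\emph{Step 3: The drawn labels agree with each other.} Fix $b=b_e$ and
$b'=b'_c$, and let $\nu=\pi_{bb'}\nu_b+\pi_{bb'}\nu_{b'}$. Regard the
restrictions to $\Omega_b\cap\Omega_{b'}$ as arrays in the $M-2$ directions
other than $i_1,i_2$. Their rows are restrictions of vertices to flats. By (P),
the support of $\nu$ is separated, and it has at most $2e^r$ members.

Suppose that both draws succeed. Both labels agree with $\sigma$, and $\Omega_a$
contains every cell with $\xi_{i_0}=c_0$. The two restrictions to
$\Omega_b\cap\Omega_{b'}$ therefore have the same image under $\pi_{i_0,c_0}$.
If these restrictions differ, at least one of them lies in the set removed in
the definition of $\Loss(\nu,\pi_{i_0,c_0})$. So this event has mass at most
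$\Loss(\nu,\pi_{i_0,c_0})$.

Given $b$ and $b'$, the pair $(i_0,c_0)$ is uniform over the remaining
directions and values. By Proposition \ref{prop:pen}, the expected loss is at
most $C_0r^2\|\nu\|_1/(M-2)\le\eta\|\nu\|_1$. Also $\E\|\nu\|_1=2/k$ when $e$
and $c$ are uniform. The event that some pair $b_e,b'_c$ receives disagreeing
labels thus has average mass at most
\begin{equation}\label{eq:conflict}
2|E|t\,\eta/k\le t^3\epsilon^2/k<1/(2k).
\end{equation}

\emph{Step 4: The clique.} By \eqref{eq:fail} and \eqref{eq:conflict}, there is
an outcome in which every draw succeeds and every label at a block $b_e$ agrees
with every label at a block $b'_c$. The slices $\xi_{i_2}=c$, for $c\in[t]$,
partition $\Xi$. Take the $c$th slice from the label of $b'_c$, and assemble a
table with rows $z_1,\dots,z_t$. For $e=\{l,l'\}$, the label of $b_e$ contains
two complete rows that are adjacent vertices. They agree with $z_l$ and $z_{l'}$
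on every slice, so they equal $z_l$ and $z_{l'}$. Hence $z_1,\dots,z_t$ form a
clique. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:lower}}

For $\kappa\ge2$, let
\begin{equation}\label{eq:B}
\B=(1-1/\kappa)\B_0+\I/\kappa.
\end{equation}
This matrix has unit diagonal and satisfies $\B\succeq\I/\kappa$. For
$K\le e^r$, Proposition \ref{prop:red} gives
\begin{equation}\label{eq:gap}
\lambda_k(\B)\le\frac1\kappa+\eta\ \text{ if there is a $t$-clique},\qquad
\lambda_K(\B)\ge\frac1{2000t^4}\ \text{ otherwise}.
\end{equation}
Given $t\ge3$, search for $M\ge4$ such that $k=\binom t2Mt$ satisfies
\eqref{eq:range} and $g(k)\ge C_2t^7$, where $C_2$ is a large constant. The
result is a computable function of $t$. Put $r=\lceil\ln K\rceil$. By
\eqref{eq:range}, $1/\kappa+\eta\le C_1t^3/\kappa$. Since
$\kappa\ge g\ge C_2t^7$, the condition $\eta\le\epsilon^2$ holds.

Run the supposed algorithm on $(\I,\B)$. If there is a clique, its output
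satisfies
\[
R(\x)\ge\frac g\kappa\cdot\frac{\kappa}{C_1t^3}>2000t^4.
\]
If there is none, then $R(\x)\le2000t^4$. This decides the clique problem in
time $f(t)|V|^{O(1)}$. \hfill\IEEEQED

\subsection{Sparse CCA and the Penalized Formulation}

The formulation studied in \cite{sbp} has optimal value
\[
F(\rho)=\max\{\x^T\A\x-\rho\|\x\|_0:\ \x^T\B\x=1\}.
\]

\begin{cor}\label{cor:cca}
Fix rational $0<\gamma<1/2$ and $0<\delta<1/3$. Unless
$\mathrm{FPT}=\mathrm{W[1]}$, the following hold.
\begin{enumerate}
\item Given the joint covariance matrix of two random vectors, no algorithm that
is FPT in $k$ distinguishes these two cases: some pair of $k$-sparse linear
combinations has correlation at least $1-\gamma$; or every pair of
$\exp(k^{1/3-\delta})$-sparse combinations has correlation at most $\gamma$.
\item Given $\rho>0$ and a pair with $\mathbf 0\prec\A\preceq\B$, no algorithm
that is FPT in $\lceil1/\rho\rceil$ distinguishes $F(\rho)\ge1-\gamma$ from
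$F(\exp(-\rho^{\delta-1/3}))\le\gamma$.
\end{enumerate}
Both statements remain true when the parameter is required to exceed any fixed
constant, so that the two cases are disjoint.
\end{cor}
\begin{IEEEproof}
Use \eqref{eq:B} with $\kappa=\lceil k^\delta\rceil$,
$r=\lceil k^{1/3-\delta/2}\rceil$ and $K=\lfloor e^r\rfloor$. Then
$\kappa\eta=O(t^3k^{-\delta/2}\ln k)$. Take $\A=\I/\kappa\preceq\B$. For $k$
large in terms of $t,\gamma,\delta$, Proposition \ref{prop:red} applies. By
\eqref{eq:gap}, $\OPT_k\ge1-\gamma/2$ if there is a clique, and
$\OPT_K\le\gamma$ otherwise.

For part 1), give both random vectors covariance $\B$, and let their
cross-covariance be $\A$. The joint matrix is positive semidefinite. By the
Cauchy--Schwarz inequality, the best correlation of two $j$-sparse combinations
is $1/(\kappa\lambda_j(\B))=\OPT_j$.

For part 2), let $\rho=\gamma/(2k)$. If there is a clique, then
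$F(\rho)\ge1-\gamma$. Otherwise $F(1/K)\le\gamma$, because vectors with more
than $K$ nonzeros have negative objective value. Finally, $F$ is nonincreasing,
and $\exp(-\rho^{\delta-1/3})\ge1/K$ for large $k$.
\end{IEEEproof}

\section{Conclusions}\label{sec:conc}

Assuming $\mathrm{FPT}\neq\mathrm{W[1]}$, we have determined the best
approximation ratio of the sparse GEP with conditioning $k$ up to powers of
$\ln K$, for budgets from $2500k^4$ to $\exp(k^{1/3-\delta})$. Relaxing the
sparsity, which is effective for sparse PCA and for subset selection, improves
the ratio $k$ only by a power of $\ln K$ when $\B$ is general.

These are worst-case results. In the reduction, $n$ is much larger than $k$, and
only the smallest eigenvalue of $\B$ is controlled. For $\A=\I$, our bounds
differ by a factor of about $\ln K$. Accordingly, with conditioning $k$, the
budget needed for a constant ratio lies between $\exp(k^{1/3-o(1)})$ and
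$\exp(O(\sqrt k))$, and we have not determined the exponent. We also do not
settle whether a budget polynomial in $k$ gives a constant ratio for $\B=\I$.

\appendices

\section{Proof of Lemma \ref{lem:cheb}}\label{app:cheb}
\begin{IEEEproof}
The case $y=0$ is clear. Write $y=\sin^2\theta$ with $0<\theta\le\pi/4$. Then
$p_j(y)=\sin\theta\,\sin((2j+1)\theta)$, so $S(y)=yw$, where
\[
w=\frac1m\sum_{j=0}^{m-1}\sin^2((2j+1)\theta)
=\frac12\Big(1-\frac{\sin4m\theta}{2m\sin2\theta}\Big)\in[0,1].
\]
This proves the upper bound.

Suppose that $m\theta\le\pi/4$. Since $0\le\sin2m\theta\le m\sin2\theta$, the
last fraction is at most $\cos2m\theta$. Hence $w\ge\sin^2m\theta\ge m^2y/4$. If
instead $m\theta>\pi/4$, then $m\sin2\theta\ge4m\theta/\pi>1$, so $w\ge1/4$. In
both cases $S(y)\ge\frac14\min\{y,m^2y^2\}$. Each of $y$ and $m^2y^2$ is at
least $\beta y-\beta^2/m^2$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:window}}\label{app:window}
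\begin{IEEEproof}
Let $d(\omega,U)=\min_{\xi\in U}|S_\xi|$. By Markov's inequality, it suffices to
show that $\E\,e^{d(\omega,U)}\le1/a$. We use induction on $N$; the case $N=0$
is clear.

Let $U_c\subseteq[t]^{N-1}$ be the section of $U$ at $\xi_N=c$, with density
$a_c$. Let $U'=\bigcup_cU_c$ have density $b$. Write
$\omega=(\omega',\omega_N)$. If $\omega_N=*$, then
$d(\omega,U)=d(\omega',U')$. If $\omega_N=c$, then
\[
d(\omega,U)\le\min\{d(\omega',U_c),\,1+d(\omega',U')\}.
\]
Put $g_c=a_c/b\in[0,1]$, so that $\E_c\,g_c=a/b$. With the convention
$1/0=\infty$, we have $\min\{1/g,e\}\le1+e(1-g)$ on $[0,1]$. The induction
hypothesis gives
\[
b\,\E\,e^{d(\omega,U)}\le\frac23+\frac13\,\E_c\min\{1/g_c,e\}
\le1+\frac e3\Big(1-\frac ab\Big)\le2-\frac ab\le\frac ba.
\]
Dividing by $b$ completes the induction.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{wth} D. M. Witten, R. Tibshirani, and T. Hastie, ``A penalized matrix
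decomposition, with applications to sparse principal components and canonical
correlation analysis,'' \emph{Biostatistics}, vol. 10, 2009.
\bibitem{lt} R. Luss and M. Teboulle, ``Conditional gradient algorithms for
rank-one matrix approximations with a sparsity constraint,'' \emph{SIAM Rev.},
vol. 55, 2013.
\bibitem{stl} B. K. Sriperumbudur, D. A. Torres, and G. R. G. Lanckriet, ``A
majorization-minimization approach to the sparse generalized eigenvalue
problem,'' \emph{Mach. Learn.}, vol. 85, 2011.
\bibitem{sbp} J. Song, P. Babu, and D. P. Palomar, ``Sparse generalized
eigenvalue problem via smooth optimization,'' arXiv:1408.6686, 2014.
\bibitem{gmz} C. Gao, Z. Ma, and H. H. Zhou, ``Sparse CCA: Adaptive estimation
and computational barriers,'' \emph{Ann. Statist.}, vol. 45, 2017.
\bibitem{twlz} K. M. Tan, Z. Wang, H. Liu, and T. Zhang, ``Sparse generalized
eigenvalue problem: Optimal statistical rates via truncated Rayleigh flow,''
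arXiv:1604.08697, 2016.
\bibitem{kstz} S. Kumar, P. Sarkar, K. Tian, and P. Zhang, ``Combinatorial
sparse PCA beyond the spiked identity model,'' arXiv:2603.02607, 2026.
\bibitem{cpr} S. O. Chan, D. Papailiopoulos, and A. Rubinstein, ``On the
worst-case approximability of sparse PCA,'' arXiv:1507.05950, 2015.
\bibitem{nat} B. K. Natarajan, ``Sparse approximate solutions to linear
systems,'' \emph{SIAM J. Comput.}, vol. 24, 1995.
\bibitem{ssz} S. Shalev-Shwartz, N. Srebro, and T. Zhang, ``Trading accuracy for
sparsity in optimization problems with sparsity constraints,'' \emph{SIAM J.
Optim.}, vol. 20, 2010.
\bibitem{lmw} H. Lin, V. Mirrokni, and D. P. Woodruff, ``The condition-number
barrier in sparse least squares,'' arXiv:2608.02588, 2026.
\bibitem{ip} G. Iakovidis and A. Pensia, ``Fast algorithms for sparse PCA and
robust sparse estimation,'' arXiv:2609.09701, 2026.
\bibitem{nw} A. Natarajan and Y. Wu, ``Computational complexity of certifying
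restricted isometry property,'' arXiv:1406.5791, 2014.
\bibitem{weed} J. Weed, ``Approximately certifying the restricted isometry
property is hard,'' arXiv:1704.00468, 2017.
\bibitem{wbp} T. Wang, Q. Berthet, and Y. Plan, ``Average-case hardness of RIP
certification,'' arXiv:1605.09646, 2016.
\bibitem{dkwb} Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, ``The
average-case time complexity of certifying the restricted isometry property,''
arXiv:2005.11270, 2020.
\bibitem{fkt} D. Foster, H. Karloff, and J. Thaler, ``Variable selection is
hard,'' in \emph{Proc. COLT}, 2015.
\bibitem{bglr} V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren,
``Inapproximability of finding sparse vectors in codes, subspaces, and
lattices,'' in \emph{Proc. FOCS}, 2025.
\bibitem{df} R. G. Downey and M. R. Fellows, ``Fixed-parameter tractability and
completeness II: On completeness for W[1],'' \emph{Theoret. Comput. Sci.},
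vol. 141, 1995.
\bibitem{dasp} A. d'Aspremont, ``Identifying small mean reverting portfolios,''
arXiv:0708.3048, 2007.
\bibitem{bau} R. Bauerschmidt, ``A simple method for finite range decomposition
of quadratic forms and Gaussian fields,'' \emph{Probab. Theory Related Fields},
vol. 157, 2013.
\bibitem{pis} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B.
Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{wy} A. Wigderson and A. Yehudayoff, ``Population recovery and partial
identification,'' in \emph{Proc. FOCS}, 2012.
\bibitem{ms} A. Moitra and M. Saks, ``A polynomial time algorithm for lossy
population recovery,'' in \emph{Proc. FOCS}, 2013.
\bibitem{tal} M. Talagrand, ``Concentration of measure and isoperimetric
inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, vol. 81, 1995.
\bibitem{st} D. D. Sleator and R. E. Tarjan, ``A data structure for dynamic
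trees,'' \emph{J. Comput. System Sci.}, vol. 26, 1983.
\bibitem{rs} R. Raz and S. Safra, ``A sub-constant error-probability low-degree
test, and a sub-constant error-probability PCP characterization of NP,'' in
\emph{Proc. STOC}, 1997.
\bibitem{dm} I. Dinur and P. Manurangsi, ``ETH-hardness of approximating 2-CSPs
and directed Steiner network,'' in \emph{Proc. ITCS}, 2018.
\end{thebibliography}
\end{document}
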